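# Linear, Exponential and Infinite Energy Limits for Bounded Connectivity-Preserving Coordination of Euler-Lagrange Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds the largest initial kinetic energy per agent from which networks of identical Euler-Lagrange systems with bounded actuators can always be coordinated without losing a link. Let $\epsilon$ be the initial distance margin of the links, and $R$ the ratio of the lower inertia bound to the Coriolis bound. For $\epsilon<2R$, no controller exceeds the product of force and margin by more than a factor that depends on $\epsilon/R$ and the inertia bounds. For $\epsilon>4R$ and at least two degrees of freedom, a nearly constant $C^1$ inertia with the same bounds makes every initial velocity recoverable, with arbitrarily little force beyond gravity compensation. Smooth inertias reach any prescribed finite energy. The threshold is exactly $2R$ when no link joins two moving agents. If the curvature of the inertia metric is bounded below, the limit is at most exponential in the margin, and a planar $C^{1,1}$ inertia attains the exponent. The constructions use exact models and full state measurements.

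## I. Introduction

Agents with a limited communication range must stay close to their neighbours while they coordinate. Controls derived from potential functions achieve this for first-order agents [1], [2] and for double integrators [3]. When forces are bounded, however, a fast agent may leave the range of a neighbour before it can stop.

For double integrators, admissible sets of positions and velocities have been constructed in [4]. For Euler-Lagrange networks, Yang, Constantinescu and Shi have derived sufficient conditions on the initial energy [5] and a controller for networks that start from rest [6]. Both papers justify restricting the initial state by the braking distance of two double integrators. That example has no Coriolis forces. These forces do no work, but they grow with the square of the speed and can turn an agent that the actuators cannot. The example therefore leaves open how far the energy condition in [5] can be relaxed for a given Euler-Lagrange system, and whether one is always needed.

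This paper answers both questions. With $\epsilon$ and $R$ as above, it proves that:

1. if $\epsilon<2R$, then the recoverable energy is of the order of force times margin for every inertia, with a constant that depends on $\epsilon/R$ and the inertia bounds;
2. if $\epsilon>4R$ and the dimension is at least two, then some $C^1$ inertia has no energy limit, and smooth inertias have arbitrarily large limits;
3. a lower curvature bound restores a finite, exponential limit, whose exponent is optimal in the plane.

The second result uses an iteration in the spirit of Nash [7]. Conformal perturbations that turn a chosen curve into a geodesic appear in Rifford's closing lemma [8], and the physical picture resembles channeling in bent crystals [9]. The step added here is to use perturbations of half the required strength. They halve the force needed along chosen curves and have almost no effect on weakly forced motions. The planar example in the third result combines the targeting idea of chaos control [10] with Osserman's hemispherical caps (see [11]).

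## II. Problem Statement

Consider $N$ identical agents with positions $x_i\in\mathbb R^n$ and dynamics

$$M(x_i)\ddot x_i+C(x_i,\dot x_i)\dot x_i+g(x_i)=f_i,\qquad |f_i^l|\le\bar f^l,\quad l=1,\dots,n. \tag{1}$$

The inertia $M$ is symmetric and of class $C^1$. The matrix $C$ is formed from its Christoffel symbols, so $\dot M-2C$ is skew-symmetric. As in [5], the dynamics have the following properties:

- **P.1** $\lambda_1I\preceq M(x)\preceq\lambda_2I$, with $\lambda_1>0$.
- **P.2** $\|C(x,v)y\|\le c\|v\|\|y\|$, with $c>0$.

The actuators and the network obey the following assumptions:

- **A.1** $|g^l(x)|\le\gamma^l<\bar f^l$ for all $x$ and $l$.
- **A.2** The links form a fixed connected graph. Each link $(i,j)$ satisfies $\|x_i(0)-x_j(0)\|\le r-\epsilon$, where $r$ is the communication radius and $0<\epsilon<r$.

Write $u_i=f_i-g(x_i)$ for the net force, and set

$$b=\min_l(\bar f^l-\gamma^l),\qquad F=\|\bar f+\gamma\|,\qquad R=\lambda_1/c .$$

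Every net force of norm at most $b$ is available, and none exceeds $F$. An initial state is *recoverable* if some admissible motion from it keeps all links shorter than $r$ and drives their lengths to zero.

**Problem 1.** Estimate the supremum $E^*$ of the numbers $E$ with the following property: for every $N$ and every graph, each initial state that satisfies A.2 and gives every agent kinetic energy at most $E$ is recoverable.

Upper bounds on $E^*$ thus apply to all controllers, including centralized ones.

Regard $M$ as a Riemannian metric, with norm $\|\cdot\|_M$ and distance $d$. Suppose an agent moves along a path $\sigma(s)$, parametrized by $M$-length, with kinetic energy $E(s)$. Then (1) reads

$$M^{-1}u=E'\sigma'+2E\,\nabla_s\sigma',\qquad \frac{\|u\|}{\sqrt{\lambda_2}}\le\|M^{-1}u\|_M\le\frac{\|u\|}{\sqrt{\lambda_1}}. \tag{2}$$

The two terms are $M$-orthogonal, and $\|\nabla_s\sigma'\|_M$ is the geodesic curvature. In particular, $\|\dot x\|_M$ changes at a rate of at most $F/\sqrt{\lambda_1}$. Two elementary lemmas will be used.

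**L.1** *Let an infinite $C^{1,1}$ path start at the position and heading of an agent with energy $E$, and let its geodesic curvature be at most $\eta$. If $4\sqrt{\lambda_2}\,\eta E\le b$, then the agent can follow the path and stop in finite time.*

Indeed, the choice $E'=-b/(2\sqrt{\lambda_2})$ in (2) gives $\|u\|\le b/\sqrt2$.

**L.2** *A state is recoverable if all agents can be stopped by some time $T$ without losing a link.*

To see this, let $x_*=x_1(T)$, and let $\mu$ decrease smoothly from $1$ to $0$ on $[0,1]$ and be constant elsewhere. The motion
$$x_i(t)=x_*+\mu\big((t-T)/\tau\big)\,(x_i(T)-x_*)$$
shrinks all links to zero. Since $\|x_i(T)-x_*\|\le Nr$, it needs net forces $O(\tau^{-2})$ and is admissible for large $\tau$. The agents need to share only $T$, $x_*$ and $\tau$, which they can relay along the preserved links.

The braking force $u=-b\dot x/\|\dot x\|$ stops an agent in finite time, after a Euclidean path length $E/b$. Hence L.2 gives

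$$E^*\ge b\epsilon/2 . \tag{3}$$

The output feedback conditions in [5] do not exceed this order. In the notation of that paper, if one link has length $r-\epsilon$, then its conditions (8) and (4) require the energy of agent $i$ to satisfy
$$E_i<\rho_i\big(\psi(r)-\psi(r-\epsilon)\big)\le2\rho_i\sigma r\epsilon\le b\epsilon .$$

## III. Main Result

### A. Small Margins

Assume $\epsilon<2R$, and put
$$\theta=1-\frac{\epsilon}{2R},\qquad \varrho=\min\{R,\epsilon\},\qquad S=\pi\varrho .$$
Then $2\varrho-\epsilon\ge\theta\epsilon$.

Consider a star network whose hub starts at the origin with energy $E_0>7\lambda_2F\epsilon/(\lambda_1\theta)$. Its leaves start from rest at the points $-(r-\epsilon)e_j$. The finitely many unit vectors $e_j$ are chosen so that every unit vector has inner product at least $1-\delta$ with one of them. Define
$$q=\frac{F\lambda_2}{2\lambda_1(E_0-FS)} .$$
Because $S\le\pi\epsilon$,

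$$\tfrac34qS^2<\frac{3\pi^2}{8(7-\pi)}\,\theta\epsilon<\theta\epsilon . \tag{4}$$

Along the first $S$ units of its Euclidean path length, the hub has energy at least $E_0-FS$, whatever its control. Thus $\|\dot x\|^2\ge F/(\lambda_1q)$, and P.1 and P.2 give
$$\|\ddot x\|\le\|\dot x\|^2/R+F/\lambda_1\le(1/\varrho+q)\|\dot x\|^2 .$$
The Euclidean curvature of this arc is therefore at most $1/\varrho+q$. Projecting the arc on its tangent at the midpoint shows that the hub is displaced by at least
$$\int_{-S/2}^{S/2}\big(\cos(s/\varrho)-q|s|\big)\,ds=2\varrho-qS^2/4 .$$

This takes a time $T\le S\sqrt{\lambda_1q/F}$, during which a leaf moves at most $FT^2/(2\lambda_1)\le qS^2/2$. At time $T$, some link has length at least
$$r-\epsilon+(1-\delta)(2\varrho-qS^2/4)-qS^2/2 .$$
By (4), this exceeds $r$ when $\delta$ is small. Together with (3), the argument proves the first theorem.

**Theorem 1.** *For every system (1) satisfying P.1, P.2 and A.1, and every margin $\epsilon<2R$,*
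$$\frac{b\epsilon}{2}\le E^*\le\frac{7\lambda_2}{\lambda_1}\,\frac{F\epsilon}{1-\epsilon/(2R)} .$$
*The upper bound holds even if only one agent is initially moving.*

**Remark.** For $n=1$ the hub travels in a straight line, so the bound holds for every margin with $R$ replaced by $\infty$.

### B. Large Margins

Let $n\ge2$. This subsection constructs an inertia that is a constant multiple of $e^{2\phi(x)}I$, with $\phi$ small and $\mathbb Z^n$-periodic.

For a regular curve $p$, let $\Pi_{p'}$ be the Euclidean projection orthogonal to $p'$, and define the *defect*

$$k_\phi[p]=\Pi_{p'}\!\left(\frac{p''}{\|p'\|^2}-\nabla\phi(p)\right). \tag{5}$$

The geodesic curvature of $p$ in the metric $e^{2\phi}I$ is $e^{-\phi}\|k_\phi[p]\|$.

In this subsection, a *state* is a point together with a unit direction, and a *loop* is a smooth regular closed curve in $\mathbb R^n$. Say that $\phi$ has property $\mathcal L(\eta,D)$ if every state is tangent to a loop of Euclidean diameter less than $D$ on which $\|k_\phi\|<\eta$. The construction rests on the following lemma.

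**L.3** *Let a smooth periodic $\phi$ have property $\mathcal L(\eta,D)$. Then there is a smooth periodic $\chi$, with $\sup|\chi|$ arbitrarily small and $\|\nabla\chi\|\le\eta/2$, such that $\phi+\chi$ has property $\mathcal L(\eta/2,D)$.*

The proof has five steps. It takes place on the torus $\mathbb R^n/\mathbb Z^n$, with diameters measured in $\mathbb R^n$.

**Step 1: Removing the defect at one point.** For each $\vartheta\in(0,1)$ there is a smooth compactly supported $\omega$ with $\omega(t)=t^2/2$ near $0$ and $-\vartheta\le\omega''\le1$. It is obtained by integrating a sufficiently narrow bump of height one twice from $0$, and multiplying by a fixed cutoff.

Let a curve $p$ have defect $k_0$ at $s_0$, with $\|k_0\|<\eta'$. Add to $p$ the term

$$-\tau^2\|p'(s_0)\|^2\,\omega\big((s-s_0)/\tau\big)\,k_0 . \tag{6}$$

This keeps $p(s_0)$ and $p'(s_0)$, and makes the defect vanish at $s_0$. The change has $C^1$ norm $O(\tau)$ and is supported on an interval of length $O(\tau)$. There the new defect is $(1-\omega'')k_0+O(\tau)$, whose norm is below $\eta'$ for small $\vartheta$ and $\tau$.

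**Step 2: Selecting finitely many loops.** For each state $z$, take a loop given by $\mathcal L(\eta,D)$ and apply Step 1 at $z$. Parametrize the result $p_z$ by Euclidean length, with $(p_z(0),p_z'(0))=z$. Its defect is below $\eta/16$ on a short arc $|s|\le2h_z$, called its *entry arc*.

Fix a cutoff $\xi_z$ that is supported in $|s|<h_z$ and equals $1$ near $0$. A loop $p$ near $p_z$ can be redirected through a state $z'=(x',e')$ near $z$ by setting

$$q(s)=p(s)+\xi_z(s)\big[x'-p(0)+s(e'-p'(0))\big]. \tag{7}$$

Expression (5) is uniformly continuous in $(p,p',p'')$ on compact sets where $p'\ne0$. Hence there are $\delta_z>0$ and $D_z<D$ such that

$$\|k_\phi[q]-k_\phi[p]\|<\eta/16,\qquad \operatorname{diam}q\le D_z \tag{8}$$

whenever $\|z'-z\|<\delta_z$, $\|p-p_z\|_{C^1}<\delta_z$ and $\|p''-p_z''\|\le1+2\eta$.

Finitely many of the balls $\|z'-z\|<\delta_z$ cover all states on the torus. Keep the corresponding loops. By general position [12], an arbitrarily $C^2$-small perturbation leaves them with no intersections or self-intersections other than finitely many transversal double points. There are none if $n\ge3$.

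Apply Step 1, on disjoint intervals, to both branches at each double point. Use $\eta'=\eta/16$ on entry arcs and $\eta'=\eta$ elsewhere. For small $\tau$, no new intersection appears and the conditions for (8) still hold. Call the resulting loops *rails*, and write $k$ for their defect. It is below $\eta$ everywhere, below $\eta/16$ on entry arcs, and zero at double points. Therefore the compact set
$$Z=\{\text{points of the rails where }\|k\|\ge\eta/3\}$$
contains no double point and is at a positive distance from all entry arcs. The rails are fixed from now on.

**Step 3: Perturbing the inertia.** On a neighbourhood of $Z$, the nearest rail point $P(x)$ is unique and smooth in $x$, and $k=k(P(x))$ is nonzero. Put $y=x-P(x)$. Choose two smooth functions with values in $[0,1]$:

- $\beta$ vanishes on $[0,\eta/3]$ and equals $1$ on $[\eta/2,\infty)$;
- $\zeta$ is nonincreasing, equals $1$ near $0$, vanishes on $[1,\infty)$, and satisfies $|t\zeta'(t)|\le1$.

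For a small width $w$, define

$$\chi(x)=\tfrac12\,\beta(\|k\|)\,(k\cdot y)\,\zeta(\|y\|/w), \tag{9}$$

extended by zero. This function is smooth, has size $O(w)$, and is supported in the tube $U_w=\{P(x)\in Z,\ \|y\|\le w\}$.

The gradient of $(k\cdot y)\zeta(\|y\|/w)$ in $y$ is the product of $k$ with a symmetric matrix. Its eigenvalues are $\zeta(t)$ and $\zeta(t)+t\zeta'(t)$, where $t=\|y\|/w$, and both lie in $[-1,1]$. The Jacobian of $y(x)$ is an orthogonal projection up to $O(w)$. Hence

$$\|\nabla\chi\|\le\|k\|/2+O(w). \tag{10}$$

Since $\max\|k\|<\eta$, this is at most $\eta/2$ for small $w$. On the rails, $\nabla\chi=\beta k/2$. Their new defect is thus $(1-\beta/2)k$, whose norm is below $\eta/2$.

**Step 4: Weakly forced curves spend little time in the tube.** Let $\sigma$ have unit Euclidean speed and $\|k_{\phi+\chi}[\sigma]\|\le\eta/8$. This step shows that, on any parameter interval of bounded length, $\sigma$ lies in $U_w$ on a set of measure $O(\sqrt w)$, uniformly in $\sigma$.

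Note that $\|\sigma''\|$ is bounded independently of $w$. Fix a small $\alpha>0$, depending only on $\phi$, $\eta$ and the rails, and let $w\le\alpha^2$. It suffices to treat an interval $|t-t_0|\le\alpha^2$ with $\sigma(t_0)\in U_w$. Let $p$ be the rail through $P(\sigma(t_0))$, parametrized at unit speed, and evaluate all rail quantities at that point.

First suppose that $\|\Pi_{p'}\sigma'(t_0)\|\ge\alpha$. The component of $y(\sigma(t))$ in the direction of this vector increases at a rate of at least $\alpha-O(\alpha^2)\ge\alpha/2$. The time spent in $U_w$ is then at most $4w/\alpha$.

Otherwise, $\sigma'=\pm p'+O(\alpha)$ on the whole interval. Let $\nu=k/\|k\|$ and $Y(x)=\nu(P(x))\cdot y(x)$. On the rail, $Y=0$ and $\nabla Y=\nu$. Differentiating $Y(p(s))=0$ twice gives $\nabla^2Y(p',p')=-\nu\cdot p''$. By (5) and (10),
$$\begin{aligned}(Y\circ\sigma)''&\le-\nu\cdot p''+\nu\cdot\nabla\phi+\frac{\|k\|}2+\frac\eta8+O(\alpha)\\&=-\frac{\|k\|}{2}+\frac\eta8+O(\alpha)\le-\frac{\eta}{48},\end{aligned}$$
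because $\|k\|\ge\eta/3$. A function with this concavity lies in $[-w,w]$ on at most two intervals, each of length $O(\sqrt w)$. Since $|Y|\le w$ on $U_w$, the claim follows.

**Step 5: Joining every state to a rail.** Given a state $z'$, choose a ball from Step 2 that contains it, and redirect the corresponding rail by (7). By (8), the loop $q$ has $\|k_\phi[q]\|<\eta/8$ on the entry arc. Reparametrize $q$ by Euclidean length from $z'$. Over the entry arc, solve
$$\sigma''=\Pi_{\sigma'}\big(\nabla\phi(\sigma)+\nabla\chi(\sigma)+k_\phi[q](s)\big),\qquad(\sigma(0),\sigma'(0))=z',$$
in both directions.

The solution has unit speed and $\|k_{\phi+\chi}[\sigma]\|<\eta/8$. Step 4 therefore gives $\int\|\nabla\chi(\sigma)\|\,ds=O(\sqrt w)$. The curve $q$ solves the same equation without $\nabla\chi$, so Gronwall's inequality yields $\|\sigma-q\|_{C^1}=O(\sqrt w)$.

On the two end pieces of the entry arc, originally $h_z\le|s|\le2h_z$, the curve $q$ coincides with the rail. For small $w$, the function $\chi$ vanishes on a fixed neighbourhood of these pieces, so there $\|\sigma-q\|_{C^2}=O(\sqrt w)$.

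Form a loop that follows $\sigma$ on the middle piece, interpolates to $q$ by a cutoff on the end pieces, and follows the rail elsewhere. On these three parts, its defect for $\phi+\chi$ is below $\eta/8$, $\eta/16+O(\sqrt w)$ and $\eta/2$, respectively. It passes through $z'$ and has diameter at most $D_z+O(\sqrt w)$. All estimates are uniform in $z'$, so one small $w$ proves L.3.

**Iteration.** Let $D>2R$, and choose $\eta_0$ with $2/D<\eta_0<1/R$. Circles show that $\phi_0=0$ has property $\mathcal L(\eta_0,D)$. For any $\delta>0$, repeated use of L.3 gives smooth periodic functions $\phi_j$ with property $\mathcal L(2^{-j}\eta_0,D)$ and
$$|\phi_{j+1}-\phi_j|\le2^{-j-1}\delta,\qquad\|\nabla\phi_{j+1}-\nabla\phi_j\|\le2^{-j-1}\eta_0 .$$
They converge in $C^1$ to a function $\phi$ with $|\phi|\le\delta$ and $\|\nabla\phi\|\le\eta_0$. Since $\|\nabla\phi-\nabla\phi_j\|\le2^{-j}\eta_0$, the limit has property $\mathcal L(\eta,D)$ for **every** $\eta>0$.

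Set $M=mI$, with $m=\lambda_1e^{2(\phi+\delta)}$. Its Coriolis matrix is
$$C(x,v)=m\big[(\nabla\phi\cdot v)I+v\nabla\phi^{\mathsf T}-\nabla\phi\,v^{\mathsf T}\big].$$
The skew-symmetric part of the bracket has squared norm $\|\nabla\phi\|^2\|v\|^2-(\nabla\phi\cdot v)^2$. Thus
$$\|C(x,v)\|=m\|\nabla\phi\|\|v\|\le\lambda_1e^{4\delta}\eta_0\|v\| .$$
If $\lambda_2>\lambda_1$ and $\delta$ is small, then P.1 and P.2 hold. They also hold with any $\phi_j$ in place of $\phi$.

An agent of any energy can now select a loop with small enough defect, circulate on it, and stop by L.1. It never moves as far as $D$ from its initial position. For a prescribed $b$ and energy bound, a smooth $\phi_j$ with large $j$ serves equally well.

The choice $D=\epsilon/2$ preserves all links. If every link has an endpoint at rest, then the resting agents hold their positions and $D=\epsilon$ suffices. In both cases L.2 completes the coordination, which proves the second theorem.

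**Theorem 2.** *Let $n\ge2$, $0<\lambda_1<\lambda_2$, $c>0$ and $\epsilon>4R$.*

*(a) There is a periodic $C^1$ inertia satisfying P.1 and P.2 for which $E^*=\infty$, for every $r>\epsilon$ and all gravity terms and actuation bounds satisfying A.1.*

*(b) For each $b>0$ and $E<\infty$, there is a periodic $C^\infty$ inertia satisfying P.1 and P.2 for which $E^*\ge E$.*

*(c) For initial states in which no link joins two moving agents, both conclusions hold whenever $\epsilon>2R$. By Theorem 1, the constant $2$ cannot be lowered.*

**Remark.** Free motions of a $C^1$ inertia need not be unique [13], but the controlled motions above can be enforced. For a planned motion $x_d$ and error $e=x-x_d$, the feedback
$$u=M(x)(\ddot x_d-2\dot e-e)+C(x,\dot x)\dot x$$
gives $\ddot e+2\dot e+e=0$. It is admissible near $x_d$ because L.1 and L.2 leave spare force. The closed loop therefore has $x_d$ as its only solution.

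### C. Inertias with Curvature Bounded Below

Say that $M$ has *curvature at least $-\kappa^2$*, with $\kappa>0$, if it is smooth and its sectional curvatures are at least $-\kappa^2$. The term also covers uniform $C^1$ limits of smooth metrics whose lower curvature bounds tend to $-\kappa^2$. Measure the margin in the inertia metric by

$$\Lambda=\inf\big\{\max\{d(x,x'),d(y,y')\}:\ \|x-y\|\le r-\epsilon,\ \|x'-y'\|\ge r\big\}. \tag{11}$$

By P.1, $\sqrt{\lambda_1}\,\epsilon/2\le\Lambda\le\sqrt{\lambda_2}\,\epsilon/2$.

**Upper bound.** Multiplying (1) by $\kappa^2$ reduces the analysis to $\kappa=1$. Suppose first that $M$ is smooth.

**L.4** *Let a $C^{1,1}$ path $\sigma$, parametrized by $M$-length, start tangent to a minimizing geodesic of length $L$ that ends at $z$. If its geodesic curvature is at most $\eta$, then $d(\sigma(L),z)\le\eta(\cosh L-1)$.*

The proof uses the Hessian comparison theorem [14] in the following form. At each point and for each $\delta>0$, the function $\cosh d(\cdot,z)$ is touched from above by a smooth function whose gradient there has norm $\sinh d$ and whose Hessian there is at most $(\cosh d+\delta)M$.

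It follows that $H(s)=\cosh d(\sigma(s),z)$ is semiconcave. Since $\nabla_s\sigma'$ is normal to $\sigma'$, almost everywhere
$$H''\le H+\eta\sqrt{H^2-1-H'^2}.$$
Let $G(s)=H\cosh(L-s)+H'\sinh(L-s)$. Then $G\ge1$, $G(0)=1$, $G(L)=H(L)$ and $H^2-H'^2\le G^2$. As measures, $G'=(H''-H)\sinh(L-s)$, and the singular part of $H''$ is nonpositive. Therefore
$$G(s)\le W(s):=1+\delta+\eta\int_0^s\sqrt{G^2-1}\,\sinh(L-t)\,dt .$$
This gives $(\operatorname{arcosh}W)'\le\eta\sinh(L-s)$. Integrating and letting $\delta\to0$ proves L.4.

Now fix $L>\Lambda+\sqrt{\lambda_2/\lambda_1}$, and take points that nearly attain (11). Move $x'$ and $y'$ apart along their line by $1/\sqrt{\lambda_1}$ each, and then further until $d(x,x')=d(y,y')=L$. Then

$$\|x'-y'\|\ge r+2/\sqrt{\lambda_1}. \tag{12}$$

Let $A=F/\sqrt{\lambda_1}$. Launch two linked agents from $x$ and $y$ along minimizing geodesics to $x'$ and $y'$, each with energy $E=Ae^L$.

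Over the first $L$ units of $M$-length, each energy stays above $A(e^L-L)\ge Ae^L/2$. By (2), each path has geodesic curvature at most $e^{-L}$. By L.4, its point at length $L$ is within $d$-distance $1/2$ of its target. At time $T=L/\sqrt{2E}$, the length actually travelled differs from $L$ by at most
$$AT^2/2=L^2e^{-L}/4<1/2 .$$
Both agents are then less than $1/\sqrt{\lambda_1}$ from their targets in Euclidean distance. By (12) the link is broken, so $E^*\le Ae^L$.

If $M$ is a limit of smooth metrics $M_j$, apply this argument to $M_j$ with force bound $F+\delta$. It involves only bounded times and speeds. For large $j$, every admissible motion of $M$ is on that time interval a motion of $M_j$ with net force at most $F+\delta$. The bound therefore passes to the limit.

**A matching planar inertia.** Take a torus with one hole, with curvature $-1$ and geodesic boundary of length $1$. By the collar theorem [15], the boundary has an embedded collar of width $\operatorname{arsinh}(1/\sinh\frac12)>1$. Close the hole with a round hemisphere whose equator has length $1$. Near the equator the metric is
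$$dt^2+J(t)^2d\theta^2,\qquad\theta\in\mathbb R/\mathbb Z,\qquad J(t)=\begin{cases}\cosh t,&0\le t\le1,\\ \cos2\pi t,&-\tfrac14<t\le0.\end{cases}$$
The function $J$ is $C^{1,1}$ and satisfies $J''\le J$. Mollifying it near $0$ shows that the metric has curvature at least $-1$. Identify the closed surface with $\mathbb R^2/\mathbb Z^2$, and lift the metric to a periodic $C^{1,1}$ inertia $M$ on $\mathbb R^2$. Periodicity gives P.1 and P.2.

**L.5** *For this inertia there is a constant $K$ such that, for all large $L$, every position and heading start an infinite $C^{1,1}$ path that has geodesic curvature at most $Ke^{-L}$ and stays within $d$-distance $L+K$ of its start.*

To prove this, remove the open hemispheres from the plane and identify $\theta$ with $\theta+\frac12$ on each equator. The result is a complete hyperbolic surface $\Sigma$, in which the equators become closed geodesics, called *seams*. By periodicity, every point of $\Sigma$ is within a fixed distance $\Delta$ of a seam.

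A geodesic that enters a hemisphere at $\theta$ leaves it at $\theta+\frac12$, with $\dot t$ reversed and $\dot\theta$ unchanged. Crossing a seam has exactly the same effect. A path in $\Sigma$ thus becomes a path in the plane, with the same curvature bound, when half a great circle is inserted at each transversal crossing. A start inside a hemisphere is handled by first following a geodesic to the equator.

Lift $\Sigma$ to the upper half-plane so that the path starts at $\mathrm i$ and points down. Some lifted seam $\ell$ contains a point $z_0$ within distance $\Delta$ of $\mathrm ie^{-L}$. Hence
$$|z_0|\le e^{\Delta-L},\qquad y_0:=\operatorname{Im}z_0\ge e^{-\Delta-L}.$$
Follow $\ell$ downward from $z_0$ to its endpoint $x_\infty\in\mathbb R$. The seam $\ell$ is a vertical line or a semicircle of radius at least $y_0$. At height $y$ on this arc, its horizontal distance from $x_\infty$ is therefore at most $y^2/y_0$. In particular, $|x_\infty|\le2e^{\Delta-L}$.

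Choose the Euclidean circular arc, or segment, that leaves $\mathrm i$ vertically and ends at $x_\infty$. It has infinite hyperbolic length and constant geodesic curvature
$$\eta=\frac{2|x_\infty|}{1+x_\infty^2}\le4e^{\Delta-L}.$$
For large $L$, $\eta<1/4$ and the arc satisfies $|dx/dy|\le2\eta$. It reaches the height $y_0/2$ after a length of at most
$$(1+2\eta)\ln(2/y_0)\le L+O(1).$$
Below that height, its distance from $\ell$ is at most $2\eta+y/y_0<1$, so it stays in one collar forever. It crosses seams finitely often, since distinct circles meet at most twice, and tangential contacts are not crossings.

It remains to check that the inserted half circles do not increase the displacement. Consider a hemisphere together with its collar $t\le1$. A complete visit to this region that crosses the seam has length at least $2$ in $\Sigma$. Its entry and exit points lie on the circle $t=1$, whose length is $\cosh1<2$. The displacement during such a visit is thus at most its length in $\Sigma$. The first and last visits add at most the diameter of the region each. This proves L.5.

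For large $\Lambda$, take $L=\Lambda-K-1$. By (11), agents that follow these paths keep all links. Lemmas L.1 and L.2 then give
$$E^*\ge\frac{b\,e^{L}}{4\sqrt{\lambda_2}\,K}.$$
For bounded $\Lambda$, (3) gives $E^*\ge b\Lambda/\sqrt{\lambda_2}$. Finally, the inertia $M(\kappa x)$ has the same $\lambda_1$ and $\lambda_2$ and curvature at least $-\kappa^2$. Under this rescaling, lengths are divided by $\kappa$ and geodesic curvatures are multiplied by $\kappa$. These estimates yield the last theorem.

**Theorem 3.** *(a) If the system (1) satisfies P.1, P.2 and A.1, and $M$ has curvature at least $-\kappa^2$, then*
$$E^*\le\frac{e^{\sqrt{\lambda_2/\lambda_1}}}{\sqrt{\lambda_1}}\;\frac F\kappa\;e^{\kappa\Lambda}.$$

*(b) There are positive constants $\lambda_1$, $\lambda_2$, $c_0$ and $a$ with the following property. For each $\kappa>0$, some periodic $C^{1,1}$ inertia on $\mathbb R^2$ satisfies P.1 and P.2 with $c=c_0\kappa$, has curvature at least $-\kappa^2$, and obeys*
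$$E^*\ge a\,\frac b\kappa\,\big(e^{\kappa\Lambda}-1\big)$$
*for all $0<\epsilon<r$ and all gravity terms and actuation bounds satisfying A.1.*

**Remark.** For $\kappa\Lambda\ge1$ and a fixed ratio $F/b$, the two bounds differ by a constant factor. The inertia in (b) has Lipschitz Coriolis coefficients, so its free motions are unique. Part (a) also shows that every smooth periodic inertia has a finite limit. The inertia in Theorem 2(a) therefore cannot be made smooth.

## IV. Example

The following numbers evaluate the bounds; they are not simulation results. Take $n=2$, $r=1$, $\epsilon=0.2$ and $\bar f^l=20$, in SI units, as in [5]. Let gravity vanish, and let $\lambda_1=1$ and $\lambda_2=1.01$. When a link has length $0.8$, the output feedback conditions in [5] admit less than $4$ J per agent.

| Information on the inertia | Energy limit | Theorem |
|---|---|---|
| $c=5$ | $2\text{ J}\le E^*<80$ J for every inertia | 1 |
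| $c=25$ | $E^*=\infty$ for some $C^1$ inertia | 2 |
| any $c$, curvature at least $-30^2$ | $E^*<53$ J for every inertia | 3 |

In all three cases the inertia varies by at most one percent.

## V. Conclusions

The braking distance of double integrators gives the correct order of the recoverable energy when the link margin stays a fixed fraction below $2\lambda_1/c$. Above $4\lambda_1/c$, in two or more dimensions, the standard inertia and Coriolis bounds imply no energy limit. A lower curvature bound implies an exponential limit, which a planar system attains up to a constant factor.

The constructed inertias are not claimed to be those of serial manipulators, and their controllers need exact models and full state measurements. Two questions remain open: the exact threshold between $2\lambda_1/c$ and $4\lambda_1/c$ when adjacent agents both move, and the optimality of the exponent in Theorem 3 for $n\ge3$.
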